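\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\kest}{\widehat{k}}
\newcommand{\xest}{\widehat{x}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dirac}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\title{Blur Kernel Estimation with Scattered\\ and Unreliable Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many blind deconvolution algorithms fit the blur kernel to a prediction of the sharp image. Krishnan,
Bruna and Fergus analyzed this step for predictions that are accurate throughout a known neighborhood.
In this paper, we show that the prediction may be given only on scattered pixels, and that almost half of
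those, at unknown positions, may be arbitrarily wrong. We assume periodic convolution, randomly located
failures, and an image whose aperture constant survives the removal of a prescribed number of pixels.
The estimator consists of two convex programs of polynomial size. Its error is linear in the noise and
in the error on the good pixels, up to a remainder that decays exponentially in the radius of an auxiliary
filter. The noise factor and the decay rate involve a spectral condition number. For a fixed kernel size,
large bounded images with aperture constant proportional to their area, and small errors, we remove this
condition number and cover all kernels of bounded $\ell_1$ norm, including those with spectral zeros.
Lower bounds show that the threshold of one half is exact, that the coefficient of the prediction error
is optimal up to an absolute constant for well-spread images, and that some amplification of the noise
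is unavoidable.
\end{abstract}

\section{Introduction}
Since the work of Cho and Lee \cite{Cho09} and Xu and Jia \cite{Xu10}, a common way to remove camera
shake has been to predict part of the sharp image and then solve a regression for the blur.
We study how good this prediction needs to be.

The observed image is modeled as
\begin{equation}
y = x_0 \star k_0 + n~,
\label{eqn:bd}
\end{equation}
where $x_0$ is the sharp image or one of its derivatives, $n$ is noise, and the kernel $k_0$ has unit
sum and radius $S$. It therefore has $p=(2S+1)^2$ entries.

Guarantees for recovering $k_0$ from $y$ alone rely on a model for $x_0$. Ahmed et al.\ \cite{Ahmed14}
use a random subspace, Kuo et al.\ \cite{Kuo19} a sparse random signal together with an incoherent
kernel, and Liu et al.\ \cite{Liu12} a spectral notion of sharpness. Krishnan, Bruna and Fergus
\cite[Proposition 3.1]{KBF} let $x_0$ be arbitrary and suppose that a prediction $x$ is available.
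They bound the kernel error by terms of order $\epsilon\gamma\delta^{-1}\|k_0\|$ and
$\|n\|_\Omega\gamma\delta^{-1}$, plus a regularization bias. Here $\epsilon$ and $\gamma$ are the norms
of $x-x_0$ and $x_0$ over all pixels within distance $S$ of a known set $\Omega$. The aperture constant
$\delta$ measures the diversity of $x_0$ on $\Omega$.

This hypothesis is demanding. It asks for whole windows of $p$ accurate pixels, and a single gross
error makes the bound useless. Robust regression does not help directly, since each wrong pixel
contaminates $p$ equations.

This paper makes three contributions. First, we let each pixel be good with probability at least
$\theta$, arbitrarily wrong with probability at most $\alpha$, and absent otherwise. For any
$\theta>\alpha$, Theorem \ref{thm:main} gives an explicit error bound whose leading term is
\begin{equation}
O\!\left(\frac{\epsilon}{\sqrt{(\theta-\alpha)\,\delta}}\right),
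\label{eqn:rate}
\end{equation}
where $\epsilon$ now counts only the unknown good pixels. This form holds for non-negative kernels and
images whose aperture is well spread. The other two terms, for the noise and for a truncation,
depend on a spectral condition number. Second, Theorem \ref{thm:all} dispenses with any spectral
assumption when $S$ is fixed, the errors are small, and the image is large and bounded with $\delta$
proportional to its area. The tolerated proportion of wrong pixels is then anything below $1/2$, for
every $S$, whereas guarantees that need mostly clean equations allow only $O(1/p)$. Third, we prove that
neither the condition $\theta>\alpha$ nor, for small $\epsilon$, the rate (\ref{eqn:rate}) can be improved.

Our main observation is that $x_0$ lies very close to a computable subspace of low dimension, spanned by
shifts of $y$ and a small proportion of the Fourier modes. This remains true when the blur is not
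invertible. Errors in $x$ thus move from the design matrix of a regression to its response.

Several ingredients come from earlier work. Fitting a filter of $y$ to known samples of $x_0$ is the
principle of trained equalizers (Lucky \cite{Lucky65}), and Sun and Donoho \cite{Sun21} also obtain
convexity through the inverse filter. Our semidefinite program is an adaptation of the sum-of-squares
relaxation of Chen et al.\ \cite{Chen20}, who reach the threshold $1/2$ for corrupted responses.
Our reweighting is a version of the procedure of Cohen et al.\ \cite{Cohen14}. We know of no earlier bound
of the form (\ref{eqn:rate}) for deterministic images with a constant proportion of gross errors
in the prediction.

{\it Notations:} Images live on the periodic $M\times M$ grid, with $N=M^2$ pixels, $S\ge1$ and $M>2S$.
We write $B_r=\{-r,\dots,r\}^2$, $\dirac_j$ for the Dirac at $j$, and $\|\cdot\|_\Omega$ for the $\ell_2$
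norm on $\Omega$. For an image, $x_f$ is its unitary Fourier transform. For a filter,
$k_f(\omega)=\sum_j k_je^{-\mathrm{i}\omega\cdot j}$, so that $(x\star k)_f=x_fk_f$. Throughout,
$k_0$ belongs to
$$\Kc=\Big\{k:\ \mathrm{supp}\,k\subset B_S,\ \textstyle\sum_jk_j=1,\ \|k\|_1\le K\Big\}$$
for a known $K\geq1$. The case $K=1$ is that of non-negative kernels. The aperture constant is
$$\delta=\delta(\Omega)=\min\Big\{\|x_0\star h\|_\Omega^2:\ \mathrm{supp}\,h\subset B_S,\
\textstyle\sum_jh_j=0,\ \|h\|=1\Big\},$$
and $\Lambda=\Omega+B_S$ is the set of pixels within distance $S$ of $\Omega$.

\section{Least Squares and Robust Approaches}
We first review what existing estimators achieve when the prediction is imperfect.

\subsection{Naive Truncation}
The estimator of \cite{KBF} replaces $x$ by zero outside $\Omega$, giving $\tilde x$, and minimizes
$\|y-\tilde x\star k\|^2+\lambda\|k\|^2$ over kernels of unit sum. The bound stated there omits the bias
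caused by this truncation. To see this, take $S=1$, $\Omega=B_1$, $k_0$ uniform, $n=0$ and
$x=x_0=\dirac_0+\dirac_{(2,0)}$. On $\Omega$ we have $(x_0\star h)_j=h_j+h_{j-(2,0)}$. This map is
triangular with unit diagonal, so $\delta>0$, and clearly $\epsilon=0$. Yet the minimizer satisfies
$\kest_j-k_{0,j}=(\mathbf 1_{j_1=1}-\frac13)/(9+9\lambda)$, which does not tend to zero with $\lambda$.

\subsection{Masked Least Squares}
The bias disappears if one masks the residual instead of the image. The following perturbation bound is
elementary and we do not regard it as new. Its proof is in Appendix \ref{app:main}.

\begin{proposition}
\label{prop:ls}
If $\delta(\Omega)>0$, every minimizer $\kest$ of $\|y-x\star k\|_\Omega$ over $\Kc$ satisfies
$$\|\kest-k_0\|\le\frac{2K\|x-x_0\|_{\Omega+B_S}+2\|n\|_\Omega}{\sqrt{\delta(\Omega)}}~.$$
\end{proposition}

Since $\delta\le2\gamma^2$, the factor $\delta^{-1/2}$ is at most $\sqrt2\,\gamma\delta^{-1}$.
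Proposition \ref{prop:ls} is thus a corrected form of the result of \cite{KBF}, and it is our baseline.
It still requires accuracy on all of $\Lambda$.

\subsection{Robust Methods}
Outliers in $y$ affect one equation each. Xu et al.\ \cite{Xu12} correct a constant proportion of them
for random inputs, and Chen et al.\ \cite{Chen20} treat arbitrary designs. Both need a clean design,
which here means a clean $x$. Klivans et al.\ \cite{Klivans18} allow corrupted rows in the design, as
long as most rows are clean. If pixels fail independently with probability $\alpha$, a row is clean with
probability $(1-\alpha)^p$, which exceeds $1/2$ only if $\alpha<(\log2)/p$. For a $31\times31$ kernel
this is less than one pixel in a thousand.

Errors in individual entries of a design matrix are called cellwise outliers. Raymaekers and Rousseeuw
show that they break equivariant estimators at a low rate \cite{RR23}, and construct an estimator that
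stays bounded at a high rate \cite{RR26}. Diakonikolas et al.\ \cite{Diak25} study Gaussian designs with
adversarially chosen cells, where the optimal error does not vanish as the sample grows. Loh and
Wainwright \cite{Loh12} treat randomly missing cells. These works do not use the structure of a
convolution. In deblurring, Pan et al.\ \cite{Pan16} give a practical method for removing outliers from
the intermediate image.

\section{Estimation from Unreliable Pixels}
This section describes the model for the prediction, then states the upper and lower bounds.

\subsection{Failure Model}
\label{sec:model}
Fix $x_0$, $k_0$, $n$ and $\Omega$. Each pixel of $\Lambda$ receives a random label: good, wrong or
absent. Let $G$ and $T$ be the sets of good and wrong pixels. We assume that
\begin{equation}
\Prob(i\in G)\ge\theta~,\qquad \Prob(i\in T)\le\alpha\qquad(i\in\Lambda),
\label{eqn:model}
\end{equation}
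and that $\Lambda$ can be split into $\chi$ classes, within each of which the labels are independent.
Independent labels have $\chi=1$. If labels on sets more than $r$ apart are independent, greedy coloring
gives $\chi\le(2r+1)^2$, so failures may come in clusters. The law of the labels may depend on $x_0$,
$k_0$ and $n$.

The estimator knows $\theta$, $\alpha$ and $\chi$. It sees $y$, $\Omega$, the set $O=G\cup T$ and values
$(x_i)_{i\in O}$, but not $G$. These values are arbitrary, and may be chosen after the labels are drawn.
We put
$$\epsilon=\|x-x_0\|_G~,\qquad\beta=\theta-\alpha~.$$

If the aperture is supplied by a handful of pixels, all of them may fail. We therefore use
\begin{equation}
\delta_m=\min\{\delta(\Omega'):\ \Omega'\subset\Omega,\ |\Omega\setminus\Omega'|\le m\}
\ \ge\ \delta-mp\|x_0\|_\infty^2~.
\label{eqn:deltam}
\end{equation}
The inequality holds because $(x_0\star h)_i^2\le p\|x_0\|_\infty^2$ when $\|h\|=1$. We call the
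aperture \emph{well spread} if $\delta_m\ge\delta/2$.

\subsection{Error Bounds}
The estimator of Section \ref{sec:algo} has two integer parameters: a filter radius $L$, with
$3\le2L+1\le M$, and a number of frequencies $0\le s<N$. Let $t_s$ be the $(s+1)$-th smallest value of
$|y_f(\omega)|$, and define
\begin{equation}
D=(2L+1)^2+2s~,\quad m=\frac{72\,p\,\chi^2D\log N}{\beta^2}~,\quad
\kappa=\max\Big(1,\frac{2K\|x_{0,f}\|_\infty}{t_s}\Big).
\label{eqn:params}
\end{equation}
Our first theorem is proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
In the model of Section \ref{sec:model}, suppose that $\theta>\alpha$, $t_s>0$ and $\delta_m>0$. With
probability at least $1-2N^{-2}$ over the labels, and for all values of $x$, the estimator of Section
\ref{sec:algo} satisfies
\begin{equation}
\|\kest-k_0\|\le
\frac{7K\epsilon+38\,\kappa\|n\|+18K\|x_0\|\,e^{-L/(48\kappa S)}}{\sqrt{(\theta-\alpha)\,\delta_m}}~.
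\label{eqn:main}
\end{equation}
\end{theorem}

The values on $T$ do not appear in (\ref{eqn:main}), and $\epsilon$ need not be small. No window of $x$
has to be complete, let alone correct. If every pixel is predicted, one can take $\theta=1-\alpha$, and
the requirement is $\alpha<1/2$. If no pixel is wrong, it is $\theta>0$. By (\ref{eqn:deltam}), the
aperture is well spread as soon as $\delta\ge144\,p^2\chi^2\beta^{-2}D\|x_0\|_\infty^2\log N$, which is
polynomial in the kernel size.

The number $\kappa$ is a condition number from which the $s$ worst frequencies are exempt. For a
noiseless image with flat spectrum, it equals $2K$ divided by the $(s+1)$-th smallest value of
$|k_{0,f}|$. It does not multiply $\epsilon$. It can nevertheless be very large, for instance when the
image contains a strong periodic texture. The next theorem, proved in Appendix \ref{app:all}, covers
such images too.

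\begin{theorem}
\label{thm:all}
Fix $S$, $K$, $\chi$, $\theta>\alpha$ and $c>0$. There are constants $C$ and $N_0$, depending only on
these, such that the following holds for $N\ge N_0$. Let $k_0\in\Kc$ be arbitrary, and let $x_0$ satisfy
$\|x_0\|_\infty\le1$ and $\delta\ge cN$. In the model of Section \ref{sec:model}, with probability at least
$1-N^{-1}$, and for all $x$ such that $\epsilon+\|n\|\le\sqrt N(\log N)^{-C}$, the pilot variant of the
estimator satisfies
\begin{equation}
\|\kest-k_0\|\le\frac{10K\epsilon}{\sqrt{(\theta-\alpha)\,\delta}}
+(\log N)^C\frac{\|n\|}{\sqrt\delta}+e^{-N^{1/5}}~.
\label{eqn:all}
\end{equation}
This variant solves at most $(\log N)^C$ convex programs of size polynomial in $N$.
\end{theorem}

The image need not be sparse or random, and the kernel may vanish along curves in frequency.
Suppose, for example, that there is no noise, and that each pixel of $x$ is independently exact with
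probability $0.51$ and set by an adversary otherwise. Under the hypotheses of Theorem \ref{thm:all},
the kernel is then recovered to within $e^{-N^{1/5}}$.

\subsection{Lower Bounds}
In this section $\Omega$ is the whole grid, $K=\chi=1$, and $\delta$ refers to the given image $x_0$.
Estimators may be randomized and need not be efficient. Both propositions are proved in Appendix
\ref{app:lower}.

\begin{proposition}
\label{prop:lower}
Let $\theta+\alpha\le1$, let $x_0$ be any image with $\delta>0$, and let $\epsilon_0\geq0$. For every
estimator there is an instance of the model with $n=0$, $\epsilon\le\epsilon_0$ and a sharp image within
$\sqrt\delta/(2p)$ of $x_0$, on which the error is, with probability at least $3/8$, no less than
$$\min\Big(\frac1{8p},\ \frac{\epsilon_0}{4\sqrt{(\theta-\alpha)\delta}}\Big)\ \text{ if }\theta>\alpha~,
\qquad\qquad\frac1{8p}\ \text{ if }\theta\le\alpha~.$$
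\end{proposition}

Adding $e$ to an image changes $\sqrt{\delta_m}$ by at most $\sqrt p\,\|e\|$. If $x_0$ is well spread, the
instance above therefore has $\delta_m\ge\delta/4$, and the first term of (\ref{eqn:main}) is at most
$14\epsilon_0/\sqrt{\beta\delta}$. For $\epsilon_0\le\sqrt{\beta\delta}/(2p)$, this term is thus optimal
up to an absolute constant around each such image, including its growth as $\alpha$ approaches $\theta$.

\begin{proposition}
\label{prop:noise}
Let $0<\alpha<1/2$, $\theta=1-\alpha$, $S\ge2$ and $\alpha^2N\ge32\log N$. Let $x_0$ satisfy
$\delta\ge\|x_0\|^2/2>0$. For every estimator there is an instance of the model with $\epsilon=0$,
a sharp image within $\sqrt{\delta/p}/10$ of $x_0$, and
$$\|n\|\le\sqrt\delta\,\exp\Big(-\frac{\alpha^2(S-1)}{32\log N}\Big),$$
on which the error is at least $\sqrt\alpha/(20p^2)$ with probability at least $1/3$.
\end{proposition}

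Taking $\log N$ of order $\sqrt S$ shows that the factor multiplying $\|n\|$ cannot be bounded by a
polynomial in $S$ and $\log N$ for all kernels. In Proposition \ref{prop:ls} this factor is $2$. The
amplification is therefore a real cost of gross errors, although we do not determine its exact size.

\section{The New Algorithm}
\label{sec:algo}
The algorithm repairs the prediction first and fits the kernel afterwards. It takes as input a set
$\Sigma$ of at most $s$ frequencies. In Theorem \ref{thm:main}, these are $s$ frequencies at which $|y_f|$
is smallest.

{\it Subspace.} Let $V$ consist of the restrictions to $\Lambda$ of the images
$$g\star y+\sum_{\omega\in\Sigma}\big(a_\omega\cos(\omega\cdot i)+b_\omega\sin(\omega\cdot i)\big)~,
\qquad\mathrm{supp}\,g\subset B_L~,$$
with real coefficients. Its dimension $d$ is at most $\min(D,N)$. Choose an orthonormal basis of $V$, and
let $\phi_i\in\mathbb R^d$ list the values of the basis vectors at pixel $i$. Then
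$\sum_{i\in\Lambda}\phi_i\phi_i^T=I$.

{\it Reweighting.} Set $\mu=e^{-2L}$ and $\tau=\beta^2/(36\chi^2\log N)$. Given weights $w_i$, write
$$H=\mu I+\sum_{i\in\Lambda}w_i\phi_i\phi_i^T~,\qquad\ell_i=w_i\phi_i^TH^{-1}\phi_i~.$$
Start from $w_i=1$. As long as some pixel has leverage $\ell_i>\tau$, halve its weight. This step uses
neither $x$ nor the labels.

{\it Image step.} We look for an element of $V$ that fits $x$ after some pixels are rejected. The
rejected pixels may carry only a share $a=\alpha+\beta/3$ of the quadratic form $H$. As in \cite{Chen20},
we relax this search to a semidefinite program. Let $v_i=(x_i,-\phi_i)\in\mathbb R^{d+1}$, with
coordinates numbered from $0$. Over symmetric matrices $Z$ and $(Y_i)_{i\in O}$ of order $d+1$, solve
\begin{equation}
\begin{aligned}
\min\quad&\sum_{i\in O}w_i\,v_i^T(Z-Y_i)v_i+\mu\sum_{j=1}^dZ_{jj}\\
\text{s.t.}\quad&Z_{00}=1~,\quad Z\succeq0~,\quad0\preceq Y_i\preceq Z~,\quad
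\sum_{i\in O}w_i\,\phi_i\phi_i^T\otimes Y_i\preceq a\,H\otimes Z~.
\end{aligned}
\label{eqn:sdp}
\end{equation}
The program is feasible and its sublevel sets are compact, so a minimizer exists. Put
$\widehat c=(Z_{10},\dots,Z_{d0})$ and $\xest_i=\phi_i^T\widehat c$ for every $i\in\Lambda$.

{\it Kernel step.} Let $\Omega'$ be the set of $i\in\Omega$ such that all weights on $i+B_S$ equal $1$.
Return
$$\kest\in\arg\min_{k\in\Kc}\|y-\xest\star k\|_{\Omega'}~.$$

{\it Pilot variant.} For Theorem \ref{thm:all}, we read $\Sigma$ from a rough estimate of the kernel. Set
\begin{equation}
q=\frac{(3\log^2N)^{-4S}}{2K}~,\quad\nu=q^3~,\quad q'=\Big(\frac{\nu^3}3\Big)^{4S},\quad\rho=\nu q'~.
\label{eqn:pilotpar}
\end{equation}
Fix a $\rho/2$-net $\mathcal N\subset\Kc$ for the $\ell_1$ norm, with at most $(1+4K/\rho)^p$ elements.
For $k\in\mathcal N$, consider the convex set
$$U_k=\{u\in[-1,1]^N:\ \|u\star k-y\|\le\rho\sqrt N\}~.$$
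Let $(k_1,u_1)$ minimize $\sum_{i\in O}|x_i-u_i|$ over $k\in\mathcal N$ and $u\in U_k$. Then run the four
steps above with $L=\lceil N^{1/4}\rceil$ and $\Sigma=\{\omega:|k_{1,f}(\omega)|<2Kq\}$.

\section{Discussion}
We have seen that kernel estimation does not need an accurate neighborhood of the sharp image. When
the aperture is well spread and failures are randomly located, the decisive condition is that good
pixels are more likely than wrong ones. The blurred image supplies enough redundancy to repair the rest.

Several questions remain. We do not treat adversarially located failures. Our noise term involves the
whole grid, whereas that of Proposition \ref{prop:ls} is local, so the latter is preferable when the
prediction is known to be accurate everywhere on $\Lambda$. The constants of Theorem \ref{thm:all} grow
quickly with $S$, and we do not know whether its logarithmic factors are needed. The program
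(\ref{eqn:sdp}) has polynomial size but is too large for photographs, and we report no experiments.

Krishnan et al.\ \cite{KBF} observe that errors in the predicted image prevent existing schemes from
being consistent. Theorem \ref{thm:all} shows that a minority of randomly located gross errors is no
obstacle to consistency. It does not give consistency at a fixed noise level, nor does it show that
a particular edge predictor obeys the model of Section \ref{sec:model}.

\appendix

\section{Proof of Proposition \ref{prop:ls} and Theorem \ref{thm:main}}
\label{app:main}

\subsection{Masked Least Squares}
Let $\epsilon'=\|x-x_0\|_{\Omega+B_S}$. Young's inequality gives $\|(x-x_0)\star k\|_\Omega\le K\epsilon'$
for all $k\in\Kc$. Comparing with $k_0$, we get $\|y-x\star\kest\|_\Omega\le K\epsilon'+\|n\|_\Omega$. Since
$$x_0\star(\kest-k_0)=(x_0-x)\star\kest+(x\star\kest-y)+n~,$$
the left side has norm at most $2K\epsilon'+2\|n\|_\Omega$ on $\Omega$. As $\kest-k_0$ has zero sum,
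Proposition \ref{prop:ls} follows. $\square$

\medskip
In the rest of this appendix, $\Sigma$ is any set of at most $s$ frequencies that does not depend on
the labels.

\subsection{Distance to the Subspace}
Let $\Delta=\min_{v\in V}\|x_0-v\|_\Lambda$. For $0<q\le1$, let
$\Gamma_q=\{\omega:|k_{0,f}(\omega)|<Kq\}$.

\begin{lemma}
\label{lem:approx}
For every $0<q\le1$,
$$\Delta\le\frac{3\|n\|}{Kq}+\|x_{0,f}\|_{\Gamma_q\setminus\Sigma}+1.14\,e^{-qL/(48S)}\|x_0\|~.$$
\end{lemma}

\noindent{\it Proof.} We build an approximate inverse of $k_0$ from the Fej\'er kernel, sharpened by the
standard device of a binomial tail. Let $l=\lceil2/q\rceil\le3/q$, and let $J$ be the difference of two
independent uniform variables on $\{0,\dots,l-1\}$. For $u=\sin^2\varphi\in[0,1]$, define
$$F(u)=1-\Big(\frac{\sin l\varphi}{l\sin\varphi}\Big)^2=1-\E\cos(2J\varphi)=2\,\E\sin^2(J\varphi)~.$$
This is a polynomial in $u$ of degree less than $l$, with values in $[0,1]$. It satisfies
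$F(u)\le2u\,\E J^2\le l^2u/3$. For $u\ge q^2$, it satisfies $F(u)\ge1-(lq)^{-2}\ge3/4$.

Let $j=\lfloor L/(2Sl)\rfloor\ge qL/(6S)-1$, and let $Q(u)$ be the probability that a binomial variable
with parameters $j$ and $F(u)$ exceeds $j/2$. Then $Q$ is a polynomial of degree at most $jl$, and
$Q(0)=0$. The inequalities of Markov and Hoeffding give, respectively,
$$0\le Q(u)\le\min(1,2F(u))\le l\sqrt u\quad(0\le u\le1),\qquad 1-Q(u)\le e^{-j/8}\quad(q^2\le u\le1).$$

Now put $u=|k_{0,f}|^2/K^2$ and $g_f=K^{-2}\,\overline{k_{0,f}}\;Q(u)/u$. Since $Q(u)/u$ is a polynomial,
$g$ is a real filter of radius at most $2Sjl\le L$. Moreover $|g_f|\le l/K\le3/(Kq)$, and
$$(x_0-g\star y)_f=(1-Q(u))\,x_{0,f}-g_fn_f~.$$
The sinusoids in $V$ cancel this residual on $\Sigma\cup(-\Sigma)$. At the other frequencies, the factor
$1-Q(u)$ is at most $1$ on $\Gamma_q$, and at most $e^{1/8}e^{-qL/(48S)}$ off $\Gamma_q$. Parseval's
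identity completes the proof. $\square$

\subsection{The Weights}
\begin{lemma}
\label{lem:weights}
The reweighting stops after at most $(2d/\tau)\log(1+1/\mu)$ steps, and $|\Omega\setminus\Omega'|\le m$.
With probability at least $1-2N^{-2}$,
\begin{equation}
\sum_{i\in T}w_i\phi_i\phi_i^T\preceq aH~,\qquad
\mu I+\sum_{i\in G}w_i\phi_i\phi_i^T\succeq\Big(a+\frac\beta3\Big)H~.
\label{eqn:split}
\end{equation}
\end{lemma}

\noindent{\it Proof.} Halving $w_i$ multiplies $\det H$ by $1-\ell_i/2<1-\tau/2$. The determinant starts
at $(1+\mu)^d$ and stays above $\mu^d$, which bounds the number of steps.

For the second claim we argue as in \cite{Cohen14}. Each step decreases $H$. Hence the halved pixel
keeps a leverage above $\tau/2$, and no other leverage decreases. At the end, every pixel with $w_i<1$
has $\ell_i>\tau/2$. Since $\sum_i\ell_i\le d$, there are at most $2D/\tau$ such pixels. Each one removes
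at most $p$ points from $\Omega$, and $2pD/\tau=m$.

For the last claim we use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp12}. If $X_i$ are
independent centered symmetric matrices of order $d$, with $\lambda_{\max}(X_i)\le R$ and
$\|\sum_i\E X_i^2\|\le\sigma^2$, then
$$\Prob\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge t\Big)\le
d\exp\Big(-\dfrac{t^2/2}{\sigma^2+Rt/3}\Big).$$
Suppose that $\|\psi_i\|^2\le\tau$, that $\sum_i\psi_i\psi_i^T\preceq I$, and that the $\zeta_i\in\{0,1\}$
are independent. Taking $R=\tau$ and $\sigma^2=\tau/4$, we obtain, for either sign and $0<t\le3/4$,
\begin{equation}
\Prob\Big(\lambda_{\max}\big(\pm\textstyle\sum_i(\zeta_i-\E\zeta_i)\psi_i\psi_i^T\big)\ge t\Big)
\le d\,e^{-t^2/\tau}~.
\label{eqn:bern}
\end{equation}
Apply this with $\psi_i=\sqrt{w_i}\,H^{-1/2}\phi_i$ and $t=\beta/(3\chi)$, so that $t^2/\tau=4\log N$.
We do so in each non-empty class, once for the indicators of $T$ and once for those of $G$. These are at
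most $2N$ events, each of probability at most $N^{-3}$. Outside them, summing over the classes and using
(\ref{eqn:model}) gives
$$\sum_{i\in T}w_i\phi_i\phi_i^T\preceq\alpha(H-\mu I)+\tfrac\beta3H~,\qquad
\sum_{i\in G}w_i\phi_i\phi_i^T\succeq\theta(H-\mu I)-\tfrac\beta3H~.$$
Since $\theta\le1$ and $\theta-\beta/3=a+\beta/3$, this implies (\ref{eqn:split}). $\square$

\subsection{The Semidefinite Program}
\begin{lemma}
\label{lem:sdp}
Let $W=\{i\in\Lambda:w_i=1\}$. If (\ref{eqn:split}) holds, then for all values of $x$,
$$\|\xest-x_0\|_W\le\Delta+2\sqrt{3/\beta}\,\big(\epsilon+\Delta+e^{-L}\|x_0\|\big)~.$$
\end{lemma}

\noindent{\it Proof.} Let $c_0$ be the coordinate vector of the orthogonal projection of $x_0|_\Lambda$
onto $V$, so that $\|c_0\|\le\|x_0\|$. Put $r_i=x_i-\phi_i^Tc_0$. By the first half of (\ref{eqn:split}),
the matrices $Z=(1,c_0)(1,c_0)^T$ and $Y_i=\mathbf 1_{i\in T}Z$ are feasible. Their cost is
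$$J_0=\sum_{i\in G}w_ir_i^2+\mu\|c_0\|^2\le(\epsilon+\Delta)^2+e^{-2L}\|x_0\|^2~.$$

Now let $(Z,Y_i)$ be the minimizer, whose cost is at most $J_0$. Let $A=[-c_0\ \ I]$, a matrix of size
$d\times(d+1)$, and set $P=AZA^T$ and $P_i=AY_iA^T$. We bound
$$\Theta=\sum_{i\in G}w_i\,\phi_i^T(P-P_i)\phi_i+\mu\Tr P$$
from both sides.

Write $e_j$ for the coordinate vectors. We have $A^T\phi_i=r_ie_0-v_i$. Since $Z-Y_i\succeq0$ and
$(Z-Y_i)_{00}\le1$,
$$\phi_i^T(P-P_i)\phi_i\le2r_i^2+2\,v_i^T(Z-Y_i)v_i~.$$
In the same way, $\Tr P\le2\|c_0\|^2+2\sum_{j\ge1}Z_{jj}$. All terms of the cost in (\ref{eqn:sdp}) are
non-negative, so $\Theta\le4J_0$.

For the lower bound, let $z=\sum_{j=1}^de_j\otimes A^Te_j$. For symmetric $X$ and $Y$ we have
$z^T(X\otimes Y)z=\Tr(XAYA^T)$. Evaluating the last constraint of (\ref{eqn:sdp}) at $z$ therefore gives
$$\sum_{i\in G}w_i\,\phi_i^TP_i\phi_i\le\sum_{i\in O}w_i\,\phi_i^TP_i\phi_i\le a\Tr(HP)~.$$
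Since $P\succeq0$, the second half of (\ref{eqn:split}) gives
$$\sum_{i\in G}w_i\,\phi_i^TP\phi_i+\mu\Tr P\ge\Big(a+\frac\beta3\Big)\Tr(HP)~.$$
Subtracting, $\Theta\ge\frac\beta3\Tr(HP)$.

Finally, $Z\succeq(1,\widehat c)(1,\widehat c)^T$ by the Schur complement, so
$P\succeq(\widehat c-c_0)(\widehat c-c_0)^T$. It follows that
$$\sum_{i\in W}\big(\phi_i^T(\widehat c-c_0)\big)^2\le\Tr(HP)\le12J_0/\beta~,$$
and the triangle inequality gives the lemma. $\square$

\subsection{Conclusion}
Assume (\ref{eqn:split}). We have $\Omega'+B_S\subset W$ and $\delta(\Omega')\ge\delta_m$. Apply
Proposition \ref{prop:ls} to $\xest$ on $\Omega'$, and then Lemma \ref{lem:sdp}. Since $\beta\le1$ and
$4\sqrt3<7$,
$$\sqrt{\beta\delta_m}\,\|\kest-k_0\|\le7K\epsilon+9K\Delta+7Ke^{-L}\|x_0\|+2\|n\|~.$$
By Lemma \ref{lem:approx}, for every $0<q\le1$,
\begin{equation}
\sqrt{\beta\delta_m}\,\|\kest-k_0\|\le7K\epsilon+\frac{29\|n\|}q
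+9K\|x_{0,f}\|_{\Gamma_q\setminus\Sigma}+18Ke^{-qL/(48S)}\|x_0\|~.
\label{eqn:master}
\end{equation}

Now let $\Sigma$ consist of $s$ frequencies with smallest $|y_f|$, and take $q=1/\kappa$. Then
$Kq|x_{0,f}|\le t_s/2$ at every frequency. For $\omega\in\Gamma_q\setminus\Sigma$,
$$|n_f(\omega)|\ge|y_f(\omega)|-Kq|x_{0,f}(\omega)|\ge t_s/2\ge Kq|x_{0,f}(\omega)|~.$$
Hence $K\|x_{0,f}\|_{\Gamma_q\setminus\Sigma}\le\kappa\|n\|$, and (\ref{eqn:master}) yields
(\ref{eqn:main}). $\square$

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}
We start with a crude form of the classical estimates for the set where a polynomial is small.

\begin{lemma}
\label{lem:small}
If $k\in\Kc$ and $1/M\le r\le1$, then $|k_f|<(r/3)^{4S}$ at no more than $8SrN$ frequencies.
\end{lemma}

\noindent{\it Proof.} Let $f$ be a polynomial of degree at most $2S$, with $f(1)\ne0$ and roots $z_j$.
If $|z|=1$ and $|z-z_j|\ge r$ for all $j$, then
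$$\frac{|f(z)|}{|f(1)|}=\prod_j\frac{|z-z_j|}{|1-z_j|}\ge\prod_j\frac{|z-z_j|}{|z-z_j|+2}\ge(r/3)^{2S}~.$$
The $M$-th roots of unity within distance $r$ of a given point lie on an arc of length $2\pi r$, so there
are at most $rM+1\le2rM$ of them. The inequality thus holds at all but $4SrM$ roots of unity.

Up to a monomial, $k_f$ is a polynomial in $(z_1,z_2)$ of degree at most $2S$ in each variable, equal to
$1$ at $(1,1)$. Apply the above in $z_1$ with $z_2=1$, and then in $z_2$ for each $z_1$ that was not
excluded. $\square$

\medskip
From now on $N$ is large, and implied constants depend only on the fixed parameters of the theorem.
The numbers in (\ref{eqn:pilotpar}) tend to zero. Their reciprocals and $|\mathcal N|$ are bounded by a
power of $\log N$. We take $C$ large enough that the hypothesis gives $\epsilon+\|n\|\le\rho\sqrt N/2$.
Then $x_0\in U_k$ for the element $k$ of $\mathcal N$ nearest to $k_0$.

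{\it Covering $U_k$.} Fix $k\in\mathcal N$, and let $\Pi$ be the orthogonal projection onto the
frequencies where $|k_f|<q'$. By Lemma \ref{lem:small}, its rank is at most $8S\nu^3N$. For $u,u'\in U_k$
we have $\|\Pi u\|\le\sqrt N$ and
$$\|(I-\Pi)(u-u')\|\le\|(u-u')\star k\|/q'\le2\nu\sqrt N~.$$
Take a maximal subset of $U_k$ whose images under $\Pi$ are $\nu\sqrt N$-separated. It is a
$3\nu\sqrt N$-net of $U_k$, and by comparison of volumes it has at most $(3/\nu)^{8S\nu^3N}$ elements.

{\it Accuracy of the pilot.} Let $\xi_i=\mathbf 1_{i\in G}-\mathbf 1_{i\in T}$, so that $\E\xi_i\ge\beta$
on $\Lambda$. For a fixed $u\in[-1,1]^N$, Hoeffding's inequality shows that the sum of
$(\E\xi_i-\xi_i)|u_i-x_{0,i}|$ over one class exceeds $\nu N$ with probability at most $e^{-\nu^2N/8}$.
A union bound over the classes and over all the nets costs
$$\chi\,|\mathcal N|\,(3/\nu)^{8S\nu^3N}e^{-\nu^2N/8}\le\frac1{2N}~,$$
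because $\nu\log(3/\nu)\to0$. Moving from a point of $U_k$ to the nearest net point changes the sum over
$\Lambda$ by at most $6\nu N$. So, with probability at least $1-1/(2N)$, every $u\in\bigcup_kU_k$ satisfies
$$\sum_{i\in\Lambda}\xi_i|u_i-x_{0,i}|\ge\beta\sum_{i\in\Lambda}|u_i-x_{0,i}|-(\chi+6)\nu N~.$$
Let $z=u_1-x_0$. The optimality of $u_1$ and the triangle inequality give
$$0\ge\sum_{i\in O}\big(|x_i-u_{1,i}|-|x_i-x_{0,i}|\big)\ge\sum_{i\in\Lambda}\xi_i|z_i|-2\sqrt N\epsilon~.$$
Since $2\sqrt N\epsilon\le\nu N$ and $|z_i|\le2$, we obtain $\|z\|_\Lambda^2\le2(\chi+7)\nu N/\beta$.
Therefore
$$\sqrt{cN}\,\|k_1-k_0\|\le\|x_0\star(k_1-k_0)\|_\Omega\le K\|z\|_\Lambda+\rho\sqrt N+\|n\|
=O(\sqrt{\nu N})~.$$
Thus $\|k_1-k_0\|_1=O(q^{3/2})\le Kq$, and the chosen set $\Sigma$ contains $\Gamma_q$.

{\it Refinement.} The set $\Sigma$ now depends on the labels, but it is one of $|\mathcal N|$ sets fixed in
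advance. By Lemma \ref{lem:weights}, (\ref{eqn:split}) holds for all of them except with probability
$2|\mathcal N|N^{-2}\le1/(2N)$. By Lemma \ref{lem:small}, we may take $s=\lfloor8SN/\log^2N\rfloor$. Then
$m=O(N/\log N)$, and (\ref{eqn:deltam}) gives $\delta_m\ge\delta/2$.

We can now apply (\ref{eqn:master}), whose third term vanishes. We have $7\sqrt2<10$, and $1/q$ is bounded
by a power of $\log N$. Also $\|x_0\|/\sqrt\delta\le c^{-1/2}$ and $qL/(48S)\ge2N^{1/5}$. This proves
(\ref{eqn:all}). The number of convex programs is $|\mathcal N|+2$. $\square$

\section{Proof of Propositions \ref{prop:lower} and \ref{prop:noise}}
\label{app:lower}
Both proofs use the usual two-point argument. When two instances produce the same data, any estimate
misses one of the two kernels by at least half their distance.

\subsection{Prediction Error and Threshold}
Let $h$ attain the minimum defining $\delta$. For $0\le t\le1/(4p)$, put
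$$k_0=\tfrac34\dirac_0+\tfrac1{4p}\mathbf 1_{B_S}~,\qquad k_1=k_0+th~.$$
Each kernel is $\frac34\dirac_0$ plus a non-negative filter of mass $\frac14$, so both transforms have
modulus in $[\frac12,1]$. Define $x_1$ by $x_{1,f}=x_{0,f}k_{0,f}/k_{1,f}$. Then
$x_1\star k_1=x_0\star k_0$, and
$$\|x_1-x_0\|\le2t\|x_0\star h\|=2t\sqrt\delta\le\sqrt\delta/(2p)~.$$

Suppose that $\theta>\alpha$, and take $t=\min\big(1/(4p),\,\epsilon_0/(2\sqrt{\beta\delta})\big)$.
Independently give each pixel type $0$, $1$ or $2$, with probabilities $\alpha$, $\alpha$ and $\beta$, and
declare it absent otherwise. On these three types, set $x$ equal to $x_0$, $x_1$ and $(x_0+x_1)/2$
respectively. In instance $j\in\{0,1\}$ the truth is $(x_j,k_j)$, types $j$ and $2$ are good, and type
$1-j$ is wrong. Both instances satisfy (\ref{eqn:model}).

They have the same value of $\epsilon$, and $\E\epsilon^2\le\beta t^2\delta\le\epsilon_0^2/4$. Hence
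$\epsilon>\epsilon_0$ with probability at most $1/4$. On that event, redefine $x$ in each instance to be
exact on $G$. Now $\epsilon\le\epsilon_0$ always, and the data coincide with probability at least $3/4$.
In one of the instances, the error is therefore at least $t/2$ with probability at least $3/8$.

If $\theta\le\alpha$, take $t=1/(4p)$, give types $0$ and $1$ probability $\theta$ each, and omit type $2$.
Then $\epsilon=0$ and the data always coincide. $\square$

\subsection{Noise Amplification}
Let $k_1$ be the binomial kernel of radius $S-1$. On $[-\pi,\pi]^2$,
$$k_{1,f}(\omega)=\big(\cos\tfrac{\omega_1}2\cos\tfrac{\omega_2}2\big)^{2(S-1)}
\le e^{-(S-1)\|\omega\|^2/4}~.$$
Put $h=\frac12(\dirac_{(1,0)}+\dirac_{(-1,0)})-\dirac_0$, $t=\sqrt{\alpha/p}/40$ and
$k_0=k_1\star(\dirac_0+th)$. Both kernels belong to $\Kc$. Since $\sum_jj_1^2(k_1\star h)_j=1$, the
Cauchy--Schwarz inequality gives
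$$\|k_0-k_1\|\ge\frac t{S^2\sqrt p}\ge\frac{\sqrt\alpha}{10p^2}~.$$

Let $b^2=\alpha^2/(8\log N)$, so that $bM\ge2$. Let $\Pi$ be the projection onto the frequencies with
$\|\omega\|_\infty\le b$. There are at most $(bM/\pi+1)^2\le b^2N$ of them, so the diagonal entries of $\Pi$
are at most $b^2$. Put each pixel in $T$ independently with probability $\alpha$, and in $G$ otherwise.
Apply (\ref{eqn:bern}) to the rows of an orthonormal basis of the range of $\Pi$, with $b^2$ in place of
$\tau$ and deviation $\alpha/2$. With probability at least $1-1/N$, we get
$\Pi\mathbf 1_T\Pi\succeq\frac\alpha2\Pi$, where $\mathbf 1_T$ acts by multiplication.

On this event, let $f=t\,h\star x_0$ and $e=\mathbf 1_T\Pi(\Pi\mathbf 1_T\Pi)^{-1}\Pi f$, the inverse being
taken on the range of $\Pi$. Then $e$ is supported on $T$, $\Pi e=\Pi f$, and
$$\|f\|\le2t\sqrt{2\delta}~,\qquad\|e\|\le\sqrt{2/\alpha}\,\|f\|\le\sqrt{\delta/p}/10~.$$
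Let $n_1=k_1\star(f-e)$. Since $\Pi(f-e)=0$ and $\|f-e\|\le\sqrt\delta$, we have
$\|n_1\|\le\sqrt\delta\,e^{-(S-1)b^2/4}$, which is the stated noise level. Moreover,
$$x_0\star k_0=(x_0+e)\star k_1+n_1~.$$

The first instance has image $x_0$, kernel $k_0$, no noise and prediction $x=x_0+e$, with $e=0$ off the
event. Each realization of $T$ in the event also defines a second instance. It has image $x_0+e$, kernel
$k_1$, noise $n_1$ and the same prediction, with all pixels good. All these instances satisfy
(\ref{eqn:model}) and have $\epsilon=0$, and corresponding instances produce the same data.

With probability at least $1-1/N\ge2/3$, the event occurs and the estimate is at distance at least
$\sqrt\alpha/(20p^2)$ from $k_0$ or from $k_1$. So either it fails on the first instance with probability
at least $1/3$, or, by averaging over $T$, it does so on one of the second instances. $\square$

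\begin{thebibliography}{99}
\small
\bibitem{Ahmed14} A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming.
IEEE Trans. Inform. Theory 60 (2014).
\bibitem{Chen20} S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness:
regression and contextual bandits with Huber contamination. arXiv:2010.04157.
\bibitem{Cho09} S. Cho, S. Lee. Fast motion deblurring. ACM Trans. Graphics 28 (2009).
\bibitem{Cohen14} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for
matrix approximation. arXiv:1408.5099.
\bibitem{Diak25} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas. Linear regression
under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem{Klivans18} A. Klivans, P. K. Kothari, R. Meka. Efficient algorithms for outlier-robust regression.
arXiv:1803.03241.
\bibitem{KBF} D. Krishnan, J. Bruna, R. Fergus. Blind deconvolution with non-local sparsity reweighting.
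arXiv:1311.4029.
\bibitem{Kuo19} H.-W. Kuo, Y. Lau, Y. Zhang, J. Wright. Geometry and symmetry in short-and-sparse
deconvolution. arXiv:1901.00256.
\bibitem{Liu12} G. Liu, S. Chang, Y. Ma. Blind image deblurring by spectral properties of convolution
operators. arXiv:1209.2082.
\bibitem{Loh12} P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data:
provable guarantees with nonconvexity. Ann. Statist. 40 (2012).
\bibitem{Lucky65} R. W. Lucky. Automatic equalization for digital communication. Bell System Tech. J. 44
(1965).
\bibitem{Pan16} J. Pan, Z. Lin, Z. Su, M.-H. Yang. Robust kernel estimation with outliers handling for
image deblurring. CVPR (2016).
\bibitem{RR23} J. Raymaekers, P. J. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156.
\bibitem{RR26} J. Raymaekers, P. J. Rousseeuw. Least trimmed squares regression with missing values and
cellwise outliers. arXiv:2603.04632.
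\bibitem{Sun21} Q. Sun, D. Donoho. Convex sparse blind deconvolution. arXiv:2106.07053.
\bibitem{Tropp12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput.
Math. 12 (2012).
\bibitem{Xu10} L. Xu, J. Jia. Two-phase kernel estimation for robust motion deblurring. ECCV (2010).
\bibitem{Xu12} W. Xu, E.-W. Bai, M. Cho. Outliers and random noises in system identification: a compressed
sensing approach. arXiv:1207.4104.
\end{thebibliography}
\end{document}
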